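\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathcal{A}}

\begin{document}

\title{Explicit Euclidean embeddings of optimal dimension in $\ell_q^n$ and in Lorentz spaces of index $q$, for every $q>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed $q>2$ and $\varepsilon>0$, a $(1+\varepsilon)$-Euclidean subspace of $\ell_q^n$ whose dimension has the optimal order $n^{2/q}$ is constructed in deterministic polynomial time. The same is done for the Lorentz norms $(\sum i^{-r}x_{[i]}^p)^{1/p}$ with $r\ge0$ and $1\le p=q(1-r)$.
\end{abstract}

\section{Introduction}

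Large Euclidean subspaces are usually obtained from the following theorem of Milman \cite{Mil}, given here with the dependence on $\varepsilon$ found by Gordon \cite{Gor} and Schechtman \cite{Sch}.

\begin{theorem}\label{milman}
Let $\|\cdot\|$ be a norm on $\R^n$ with $\|\cdot\|\le|\cdot|$, where $|\cdot|$ is the Euclidean norm, and let $M$ be its standard Gaussian mean. If $0<\varepsilon<1$ and $k\le c\varepsilon^2M^2$, then with probability at least $1-2\exp(-c\varepsilon^2M^2)$ a standard Gaussian $n\times k$ matrix $A$ satisfies
\begin{equation}\label{embed}
(1-\varepsilon)M|x|\le\|Ax\|\le(1+\varepsilon)M|x|\qquad(x\in\R^k).
\end{equation}
Here $c>0$ is universal.
\end{theorem}

In $\ell_q^n$, $q>2$, this gives dimension of order $n^{2/q}$, and no subspace does better \cite{BDGJN}. Paouris, Valettas and Zinn \cite{PVZ} sharpened the dependence on $\varepsilon$ in that case, and Fresen \cite{Fr} did so for Lorentz spaces. These arguments do not identify a particular subspace. The search for explicit ones is an old problem, discussed for example in \cite{JS,Sza}. We call a matrix \emph{explicit} if a deterministic algorithm writes it down in time polynomial in $n$. Known constructions include the following.

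\medskip
\noindent$\bullet$ If $q$ is an even integer, Rudin's $\Lambda(q)$ sets \cite{Rud} give dimension $cn^{2/q}$ with bounded distortion. Bourgain's sets \cite{Bou}, which cover the other $q>2$, are random.

\noindent$\bullet$ In $\ell_1^n$, Indyk \cite{Ind} reaches dimension $n^{1-o(1)}$ with distortion $1+o(1)$. Guruswami, Lee and Razborov \cite{GLR} reach proportional dimension with slowly growing distortion.

\noindent$\bullet$ For general symmetric norms, Fresen \cite{Fr0} reaches dimension $c\ln n/\ln(1/\varepsilon)$.
\medskip

The range $2<q<4$ has a special difficulty. There $n^{2/q}$ is much larger than $\sqrt n$, and on a subspace of such dimension the fourth moment cannot be comparable to the second. Comparison with even exponents is therefore unavailable.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{The work closest to ours in method is that of Indyk and Szarek \cite{IS}, who save random bits in $\ell_1^n$ by taking tensor powers of a small random embedding. Every tensor factor costs a constant, so the optimal dimension survives only if the number of factors is bounded.

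We chain together factors small enough to be found by exhaustive search, and we keep their losses from accumulating. This gives the optimal order of dimension for all $q>2$. For $2<q<4$ we know of no earlier explicit subspace of that dimension, even with large constant distortion.}}

\section{What is new here?}

Write $x^*=(x_{[i]})_1^n$ for the sequence $(|x_i|)_1^n$ sorted in non-increasing order, and for $p\ge1$ and $0\le r<1$ let
\[
|x|_{r,p}=\Big(\sum_{i=1}^n i^{-r}x_{[i]}^p\Big)^{1/p}.
\]
We call $p/(1-r)$ the \emph{index} of this norm. When the index $q$ exceeds $2$, $\varepsilon$ is fixed and $n$ is large, \cite[Corollary 2]{Fr} gives a random embedding of dimension $c\varepsilon^{2/p}n^{2/q}$. Our main result is Theorem \ref{main}, which concerns rearrangements. These are its two principal consequences.

\begin{corollary}\label{corq}
For every $q>2$ there are $c,C>0$ and a deterministic algorithm with the following property. Given $n$, $(\ln n)^{-c}\le\varepsilon\le1/2$ and
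\[
k\le c\,\varepsilon^{C}n^{2/q},
\]
it produces in time $O(n^C)$ a rational $n\times k$ matrix $A$ that satisfies (\ref{embed}) for the norm of $\ell_q^n$, with some $M>0$.
\end{corollary}

\begin{corollary}\label{corL}
The matrix in Corollary \ref{corq} can be chosen to satisfy (\ref{embed}) for all the norms $|\cdot|_{r,p}$ of index at most $q$ at once, with $M$ depending on the norm. If the index equals $q$, every matrix satisfying (\ref{embed}) with $\varepsilon\le1/2$ and $M>0$ has $k\le Cn^{2/q}$.
\end{corollary}

Thus explicit subspaces attain the optimal order in $n$ throughout the region $p>2-2r$, $0\le r<1$. For $p\le2-2r$, taking $q$ close to $2$ gives dimension $n^{1-a}$ for any fixed $a>0$. Other symmetric norms are treated in Section \ref{general}.

\section{The engine: concentration and small bias}

We use four published results. The constants in this section are universal.

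\begin{theorem}[{\cite[Theorem 5.17]{Mec}}]\label{haar}
Let $F$ be a function of independent Haar distributed matrices in $SO(N)$, $N\ge3$, which is $1$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics. Then $\mathbb P\{|F-\E F|>t\}\le2e^{-cNt^2}$.
\end{theorem}

\begin{theorem}[{\cite{Tro}}]\label{tropp}
For $N\times N$ matrices $B_i$ and independent random signs $\epsilon_i$,
\[
\mathbb P\Big\{\Big\|\sum\epsilon_iB_i\Big\|>t\Big\}\le2N\exp\Big(-\frac{t^2}{2\sum\|B_i\|^2}\Big).
\]
\end{theorem}

\begin{theorem}[{\cite{Sch}; see also \cite[Theorem 7]{Fr}}]\label{schecht}
If $F:\R^N\to\R$ is $1$-Lipschitz and $G$ is a standard Gaussian $N\times K$ matrix, then with probability at least $0.9$,
\[
\sup_{\theta\in S^{K-1}}|F(G\theta)-\E F(Ge_1)|\le C\sqrt K.
\]
\end{theorem}

\begin{theorem}[{\cite{AGHP}}]\label{bias}
For $a,j\ge1$ one can list, in time polynomial in $a2^j$, a multiset of $4^j$ vectors in $\mathbb F_2^a$ on which every non-trivial character has average at most $a2^{-j}$ in absolute value.
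\end{theorem}

\section{Key ideas}

We send a vector down a tree. Each edge is a projection that divides the dimension by $b$, a small power of $\ln n$, and each node has about $b^{q/2}$ children. The projection acts only on a small tensor factor, as in \cite{IS}, and passes a small register on to the next step, as in tensor train projections \cite{RR}. The maps used at a node are selected by a tree code \cite{Schu}.

Most edges keep about $1/b$ of the squared norm, but a few \emph{heavy} edges keep much more. In a tensor power all patterns of heavy edges contribute equally to the $\ell_q$ norm. In our tree, heavy edges that follow ordinary ones are expensive. Short runs are ruled out by the exhaustive search, and long runs by the near orthogonality that the tree code creates. Heavy runs starting at the root are controlled by branching a little more at first and a little less later.

Small errors still accumulate along a path. We remove them by merging leaves into blocks, using the later symbols of a leaf as the seed that decides how its earlier symbols are mixed. No leaf is repeated. This adapts block-source extraction \cite{NZ}; the use of extractors to equalize the norms of blocks is due to Indyk \cite{Ind}.

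After boundedly many rounds the blocks are small enough for a last exhaustive search. That step uses the concentration of a sorted Gaussian vector, in the spirit of \cite[Theorem 3]{Fr}.

\section{Notation and standing conventions}

The exponent $q>2$ is fixed. If it is irrational, the algorithm may read $O(\ln n)$ of its digits. The letters $C,c$ denote positive constants depending only on $q$, which may change from line to line. We assume that $n$ is large in terms of $q$; for other $n$ our statements become empty once $c$ is reduced. The notation $o(\cdot)$ refers to $n\to\infty$.

Finite sets carry the uniform probability measure. The symbols $\E$, $\mathbb P$ and $\|f\|_\alpha$ refer to this measure when $f$ is a function on such a set, or a vector. The Lorentz norm
\[
\|f\|_{q,1}=\int_0^\infty\mathbb P\{|f|>u\}^{1/q}\,du
\]
is normalized in the same way. For a matrix, $\|\cdot\|$ is the operator norm.

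Put $\beta=q/2$, fix a rational $0<\eta\le\min\{\beta-1,1\}/100$, and set
\[
P=\lceil\beta\rceil+1,\qquad h=100(P+1),\qquad t_1=\frac{2(P+1)h}{\eta^2},\qquad\delta=\frac{\eta^2}{10t_1},
\]
\[
\gamma_0=\beta+\frac\delta2,\qquad\gamma=\beta+\frac\delta4,\qquad\frac1\beta=1-\vartheta+\frac\vartheta\gamma .
\]
Let $b$ be a power of $2$ with $(\ln n)^\kappa\le b\le4(\ln n)^\kappa$, and let
\[
d=b^{P+1},\qquad\sigma=2b^{-\delta}.
\]
Let $Q$ be a prime in $[256b^{2P},512b^{2P}]$. The searches in Lemmas \ref{gates} and \ref{last} will take time $\exp(b^{C_*})$, where $C_*$ depends on $q$ but not on $\kappa$. We take $\kappa=1/(2C_*)$, so that this is at most $n$.

A class $\mathcal F$ of non-negative functions on a finite set has \emph{cost} at most $R$ if there are finitely many pairs $(a_t,a_t')$ with
\[
\sum_t\big(a_t^{1-\vartheta}(a_t')^{\vartheta}\big)^{1/2}\le R
\]
such that each $f\in\mathcal F$ satisfies $f\le\sum f_t$ for some $f_t\ge0$ with $\|f_t\|_1\le a_t$ and $\|f_t\|_\gamma\le a_t'$. The pairs are not allowed to depend on $f$.

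\section{Lemmas}

\begin{lemma}\label{cost}
Let $\mathcal F$ and $\mathcal F'$ have costs at most $R$ and $R'$.

(i) If they are defined on the same set, $\mathcal F+\mathcal F'$ has cost at most $R+R'$.

(ii) The functions $(\omega,\omega')\mapsto f(\omega)f'_\omega(\omega')$, where $f\in\mathcal F$ and all $f'_\omega\in\mathcal F'$, form a class of cost at most $RR'$.

(iii) If $y^2\in\mathcal F$ then $\|y\|_{q,1}\le CR$.
\end{lemma}

\begin{proof}
For (i) join the two lists of pairs, and for (ii) multiply them. For (iii), use $\mathbb P\{|w|>u\}\le\min\{(\|w\|_2/u)^2,(\|w\|_{2\gamma}/u)^{2\gamma}\}$. Since $2<q<2\gamma$, integration gives $\|w\|_{q,1}\le C\|w\|_2^{1-\vartheta}\|w\|_{2\gamma}^\vartheta$. Apply this to each term in $|y|\le\sum\sqrt{f_t}$.
\end{proof}

For each $\lambda\in\mathbb F_Q$ take $b^{P-1}$ orthogonal $bd\times bd$ matrices. Cut each into $b$ strips of $d$ rows, and list the strips in order as $V_{\lambda,1},\dots,V_{\lambda,b^P}$. We call $\lambda$ the \emph{label} of these strips. A strip $V$ maps $\R^d\otimes\R^b$ to $\R^d$ and satisfies $VV^T=I$. Its $d\times d$ blocks are defined by $V^{(i)}y=V(y\otimes e_i)$. If $N\le b^P$ is a multiple of $b$, then
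\begin{equation}\label{tightframe}
\sum_{s\le N}V_{\lambda,s}^TV_{\lambda,s}=\frac Nb\,I.
\end{equation}

\begin{lemma}\label{gates}
In time $\exp(b^C)$ one can find rational orthogonal matrices such that the following hold for all $\lambda$ and all $S\subset\{1,\dots,b^P\}$.

(i) $\big\|\sum_{s\in S}V_{\lambda,s}^TV_{\lambda,s}\big\|\le(\sqrt{|S|/b}+C)^2$.

(ii) If $W_s=V_{\lambda_s,s'}(V_{\lambda,s}\otimes I_b)$, where the labels $\lambda_s$ are distinct and $s'$ is any function of $s$, then $\big\|\sum_{s\in S}W_s^TW_s\big\|\le C(1+|S|/b^2)$.

(iii) For any strips $V,W$ we have $\big\|\sum_iV^{(i)}\otimes W^{(i)}\big\|\le C$. If their labels differ, this norm is at most $b^{-1/4}$.
\end{lemma}

\begin{proof}
First take independent Haar matrices in $SO(bd)$. There are at most $e^d$ choices of $\lambda$, $S$, $(\lambda_s)$ and $(s')$. Recall that $S^{N-1}$ has a $1/4$-net with at most $9^N$ points, and that the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net.

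(i) For a unit vector $x$, the function $F=(\sum_S|V_{\lambda,s}x|^2)^{1/2}$ is $1$-Lipschitz in the matrices, and $\E F^2=a^2$, where $a=\sqrt{|S|/b}$. By Theorem \ref{haar}, $|F^2-a^2|\le C(a+1)$ outside an event of probability $e^{-10bd}$. A union bound gives $\|\sum_SV_{\lambda,s}^TV_{\lambda,s}-a^2I\|\le C(a+1)$ in all cases, with probability $1-o(1)$.

(ii) At most one $s$ has $\lambda_s=\lambda$. Discard it, at a cost of $1$. Condition on matrices of label $\lambda$ that satisfy (i). Fix a unit vector $x\in\R^{b^2d}$ and put $y_s=(V_{\lambda,s}\otimes I_b)x$. Let $\mu$ be the sum of those $|y_s|^2$ that exceed $4/b$. By (i), $\sqrt\mu\le\sqrt\mu/2+C$, so $\mu\le C$. Let $F^2$ be the sum of $|V_{\lambda_s,s'}y_s|^2$ over the other $s\in S$. The matrices involved are independent, $F$ is $2b^{-1/2}$-Lipschitz, and $\E F^2\le4|S|/b^2$. So $F^2\le C(1+|S|/b^2)$ outside an event of probability $e^{-10b^2d}$. Take a union bound again.

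(iii) For unit $u,v\in\R^d$, the function $\langle V^{(i)}u,v\rangle$ is $1$-Lipschitz and has mean zero. Theorem \ref{haar} and a pair of nets show that, with probability $1-o(1)$, all blocks have norm at most $Cb^{-1/2}$. This proves the first bound. If the labels differ, multiplying the $V^{(i)}$ by independent signs does not change the law of $(V,W)$, because $d$ is even. On the event just described, Theorem \ref{tropp} bounds the probability of a norm above $b^{-1/4}/2$ by $2d^2e^{-c\sqrt b}$. There are only $b^C$ pairs of strips.

So suitable matrices exist, with room to spare. Each is a product of at most $bd$ reflections $I-2vv^T/|v|^2$. Replacing each $v$ by a nearly parallel integer vector with entries at most $b^C$ preserves the inequalities. There are $\exp(b^C)$ candidates of this form. Each can be tested in time $\exp(b^C)$, after the right-hand sides are replaced by nearby rationals.
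\end{proof}

The next lemma is a standard construction of tree codes, which were introduced by Schulman \cite{Schu}.

\begin{lemma}\label{code}
Suppose $b^m\le n$. In time $n^C$ one can assign a label $\lambda(v)\in\mathbb F_Q$ to each word $v$ of length at most $m$ in the alphabet $\{1,\dots,b^P\}$, as follows. If two words of length $j+t$ first differ at position $j+1$, then at least $t/2$ of their pairs of prefixes of lengths $j+1,\dots,j+t$ have different labels.
\end{lemma}

\begin{proof}
Set $\lambda(s_1,\dots,s_j)=\sum_{i\le j}\tau_{j-i}s_i$, with $\tau_0=1$ and $\tau_1,\tau_2,\dots$ independent and uniform in $\mathbb F_Q$. Fix a difference of two words, of length $t$ and with non-zero first entry. The first of the $t$ label differences is non-zero, and the others are independent and uniform. So more than $t/2$ of them vanish with probability at most $2^tQ^{-t/2}$. There are at most $(2b^P)^t$ differences, and $\sum_{t\ge1}(4b^PQ^{-1/2})^t<1$. A suitable $\tau$ can be found by trying all $Q^m\le n^C$ choices.
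\end{proof}

\begin{lemma}\label{sample}
Let $J$ be a field with $2^a$ elements, and let $H\subset J$ have size $T\ge a$, a power of $2$. Let $U$ be a set whose size is a multiple of $T^4$. One can construct in polynomial time a map $\xi:U\to J$ such that, for every $X:H\times J\to\R$, the function
\[
\bar X(j,u)=\frac1T\sum_{i\in H}X(i,j+i\xi(u))
\]
satisfies $\|\bar X-\E X\|_2^2\le2T^{-1}\|X\|_2^2$.
\end{lemma}

\begin{proof}
Map $U$ evenly onto the list of $T^4$ elements given by Theorem \ref{bias}, whose bias is at most $1/T$. Let $x_i(\chi)$ be the Fourier coefficient of $X(i,\cdot)$ at an additive character $\chi$. The coefficient of $\bar X(\cdot,u)$ is $T^{-1}\sum_ix_i(\chi)\chi(i\xi(u))$. For trivial $\chi$ this equals $\E X$. Otherwise its mean square over $u$ is at most
\[
T^{-2}\sum_ix_i(\chi)^2+T^{-3}\Big(\sum_i|x_i(\chi)|\Big)^2\le2T^{-2}\sum_ix_i(\chi)^2.
\]
Sum over $\chi$.
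\end{proof}

\begin{lemma}\label{last}
Suppose $C\le N\le e^K$. In time $\exp((NK)^C)$ one can find a rational $N\times K$ matrix $Z$ such that $\zeta=(Ze_1)^*$ satisfies
\[
\|\zeta\|_1\ge\tfrac12,\qquad\|\zeta\|_{2\gamma}\le C,\qquad|(Z\theta)^*-\zeta|\le C\sqrt K\quad(\theta\in S^{K-1}).
\]
\end{lemma}

\begin{proof}
Let $X$ be standard Gaussian in $\R^N$. The hazard rate of $|X_1|$ is bounded below, so $|X_1|$ is an increasing Lipschitz function of a standard exponential variable. By R\'enyi's representation, the $i$th largest of $N$ independent exponential variables has variance $\sum_{j=i}^Nj^{-2}\le2/i$. Hence $\E|X^*-\E X^*|^2\le C\ln N\le CK$.

The function $x\mapsto|x^*-\E X^*|$ is $1$-Lipschitz. By Theorem \ref{schecht} and the triangle inequality, a Gaussian matrix satisfies the third inequality with probability at least $0.9$. With probability at least $0.9$ it also satisfies the first two, with room to spare, and has entries bounded by $NK$. Round the entries to multiples of $(NK)^{-2}$. Now search through all matrices of this form, testing each on a net of mesh $(NK)^{-2}$.
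\end{proof}

\section{Trees, heavy edges and block norms}

Let $k=dd'b^m\le n$, and write $\R^k=\R^d\otimes(\R^b)^{\otimes m}\otimes\R^{d'}$. Let $N_1,\dots,N_m$ be powers of $2$ with
\begin{equation}\label{range}
b^{\beta-5\delta}\le N_j\le b^{\beta+5\delta}.
\end{equation}
The nodes of our tree are the words $(s_1,\dots,s_j)$ with $j\le m$ and $s_i\le N_i$. They carry the labels of Lemma \ref{code}; in particular, siblings have different labels. Define
\[
\Pi_\emptyset=I,\qquad\Pi_{vs}=(V_{\lambda(v),s}\otimes I)\,\Pi_v .
\]
Each step uses up one factor $\R^b$, and $\Pi_v\Pi_v^T=I$. Fix $x\in S^{k-1}$ and call $\mu(v)=|\Pi_vx|^2$ the \emph{mass} of $v$.

\begin{theorem}\label{tree}
Let $a$ be a node of depth $j$ with $\mu(a)>0$. On the leaves below $a$ define $z(v)=b^{m-j}\mu(v)/\mu(a)$. Then $\E z=1$ and
\[
z=\sum_{t=0}^{m-j}\sum_{u\in E_t}z_u,
\]
where $E_0=\{a\}$, $E_t$ consists of nodes $t$ generations below $a$, and $z_u\ge0$ is supported on the leaves below $u$. Moreover $\sum_{u\in E_t}\mu(u)\le C\mu(a)$, and for $u\in E_t$ and $1\le\alpha\le\gamma_0$,
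\begin{equation}\label{zu}
\|z_u\|_\alpha\le\frac{\mu(u)}{\mu(a)}\,b^t\,(N_{j+1}\cdots N_{j+t})^{-1/\alpha}\,e^{\sigma(m-j-t)}.
\end{equation}
For $\alpha=1$ the exponential factor may be omitted.
\end{theorem}

\begin{proof}
The \emph{ratio} of an edge $v\to vs$ is $\rho=\mu(vs)/\mu(v)\in[0,1]$, taken to be $0$ if $\mu(v)=0$. Its \emph{weight} is $(b\rho)^{\gamma_0}/N_i$, where $i$ is the depth of $vs$. By (\ref{range}) the weight is at most $b^{6\delta}\rho^{\gamma_0}$. The ratio and the weight of a downward path are the products over its edges. An edge is \emph{heavy} if $\rho>b^{-\eta}$, and \emph{light} otherwise. The identity $\E z=1$ follows from (\ref{tightframe}).

\medskip\noindent\textbf{Step 1: one or two edges.}
Fix a node and $0<w\le1$. Let $R$ be the total ratio of the edges leaving it that have $b\rho>1+w$. There are at most $bR/(1+w)$ such edges, so Lemma \ref{gates}(i) gives $\sqrt R\le\sqrt{R/(1+w)}+C$. Thus
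\begin{equation}\label{excess}
R\le C/w^2 .
\end{equation}
In particular, at most $Cb^\eta$ heavy edges leave a node. We claim the following bounds for total weights, starting from any node:
\begin{equation}\label{local}
\text{heavy: }b^{7\delta},\qquad\text{light: }1+b^{-\eta^2},\qquad\text{light then heavy: }b^{-\eta^2}.
\end{equation}
The first follows from (\ref{excess}) with $w=1$. For the second take $w=b^{-2\eta^2}$. Edges with $b\rho\le1+w$ have total weight at most $(1+w)^{\gamma_0}$. The other light edges have total weight at most $Cw^{-2}b^{6\delta}b^{-\eta(\beta-1)}$, and $\eta(\beta-1)\ge100\eta^2$.

For the third bound, paths whose first edge has $\rho>2/b$ contribute at most $Cb^{6\delta-100\eta^2}b^{7\delta}$, by (\ref{excess}). The remaining paths can be divided into $Cb^\eta$ families, each containing at most one continuation of each first edge. By Lemma \ref{gates}(ii), their total ratio is at most $Cb^\eta(1+b^{\beta+5\delta-2})$. Each has ratio at most $2/b$, so their total weight is at most
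\[
Cb^{12\delta}b^{1-\beta}b^\eta(1+b^{\beta+5\delta-2})\le Cb^{17\delta-99\eta}.
\]
This proves (\ref{local}).

\medskip\noindent\textbf{Step 2: near orthogonality.}
Let $v,v'$ have the same depth, with last common ancestor $t$ generations above them. Then $\Pi_v\Pi_{v'}^T=Y\otimes I$, where $Y$ is obtained from $I_d$ by applying $t$ maps of the form $Y\mapsto\sum_iV^{(i)}Y(W^{(i)})^T$. By Lemma \ref{code}, the strips $V$ and $W$ have different labels in at least $(t-1)/2$ of these maps. Lemma \ref{gates}(iii) bounds their norms on the Hilbert--Schmidt class. (Such bounds are familiar from quantum expanders \cite{Has}.) With $t_0=80(P+1)$ we obtain
\begin{equation}\label{coh}
\|\Pi_v\Pi_{v'}^T\|\le\sqrt d\,C^tb^{-(t-1)/8}\le b^{-t/10}\qquad(t\ge t_0).
\end{equation}

\medskip\noindent\textbf{Step 3: tight paths.}
Give a light edge the score $h-1$ and a heavy edge the score $-1$. A path is \emph{tight} if each of its final segments has total score at most $0$. Equivalently, each final segment of length $t$ has at most $t/h$ light edges. We claim that the tight paths of any given length from a given node have total ratio at most $C$.

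Let $E$ be the set of their endpoints. The total ratio is at most the norm of the block matrix $(\Pi_v\Pi_{v'}^T)_{v,v'\in E}$. Consider first the entries for which $v$ and $v'$ have a common ancestor at most $t_0$ generations above them. These form a block diagonal matrix. Since $h>t_0$, the last $t_0$ edges of a tight path are heavy (all its edges, if it is shorter), and at most $b$ heavy edges leave each node. Applying Lemma \ref{gates}(i) at most $t_0$ times bounds each diagonal block by $C$.

For the other entries, fix $v\in E$ and $t>t_0$. The number of $v'\in E$ below the ancestor $t$ generations above $v$ is at most
\[
2^t(Cb^\eta)^tb^{Pt/h}\le b^{t/20}.
\]
By (\ref{coh}), the norms of these entries sum to at most $\sum_{t>t_0}b^{-t/20}\le1$ in each row and each column. Schur's test proves the claim.

\medskip\noindent\textbf{Step 4: loose paths.}
A path is \emph{loose} if each of its non-empty initial segments has positive score. We claim that the loose paths of length $\ell$ from any node have total weight at most $e^{\sigma\ell}$.

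Consider the scores of the initial segments of lengths $1,\dots,\ell$, and cut the path at the last place where their minimum is attained. The part after the cut is loose. Call the part before it a \emph{piece}. A piece consists of a light edge followed by a possibly empty tight path, and it has positive score. Pieces of length $1$ have total weight at most $1+b^{-\eta^2}$. We show that pieces of length $t\ge2$ have total weight at most $b^{-\delta t}$.

Such a piece ends with a heavy edge, so it contains a light edge followed at once by a heavy one. Summing (\ref{local}) over the possible sequences of edge types gives the bound $2^tb^{7\delta t-\eta^2}$. This suffices for $t\le t_1$, since $\eta^2=10\delta t_1$.

A piece also has more than $t/h$ light edges, so its ratio is at most $b^{-\eta t/h}$. By (\ref{tightframe}) and Step 3, the pieces have total ratio at most $Cb^P$. Their total weight is therefore at most
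\[
Cb^P\,b^{6\delta t}\,b^{-\eta(\beta-1)t/h}\le b^{P+1+6\delta t-\eta^2t/h}.
\]
This suffices for $t\ge t_1$, since then $P+1\le\eta^2t/(2h)$, and $\eta^2/(2h)\ge10\delta$.

Hence all pieces starting from a node have total weight at most $1+\sigma$. The claim follows by induction on $\ell$.

\medskip\noindent\textbf{Step 5: the decomposition.}
Cut each path from $a$ to a leaf at the last place where the score of an initial segment is least, now allowing the empty segment. The first part is tight and the second is loose. Let $E_t$ be the set of endpoints of tight paths of length $t$ from $a$. Let $z_u$ be the restriction of $z$ to the leaves whose path is cut at $u$.

Step 3 bounds $\sum_{E_t}\mu(u)$. The quantity $\|z_u\|_{\gamma_0}^{\gamma_0}$ is the weight of the path from $a$ to $u$ multiplied by the total weight of the loose paths from $u$ to the leaves. So Step 4 gives (\ref{zu}) for $\alpha=\gamma_0$. For $\alpha=1$ it follows from (\ref{tightframe}), with no exponential factor. H\"older's inequality gives the values in between.
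\end{proof}

A family $(A_\omega)_{\omega\in\Omega}$ of linear maps $\R^k\to\R^K$ has \emph{defect} at most $R$ if the functions $\omega\mapsto\big||A_\omega x|^2-1\big|$, for $x\in S^{k-1}$, form a class of cost at most $R$. The next theorem is one round of the construction.

\begin{theorem}\label{round}
There is $c>0$ for which the following holds. Let $b^{-c}\le\varepsilon\le1$, and let $k=dd'b^m\le n$ be a power of $2$, with $1\le d'<b$ and $m\ge20$. In time $n^C$ one can construct a family of maps $A_\omega:\R^k\to\R^K$, $\omega\in\Omega$, rational up to a common scalar, with defect at most $C\varepsilon$ and
\[
\varepsilon^{-q}(k/K)^\beta\le|\Omega|\le4\varepsilon^{-q}(k/K)^\beta .
\]
Here $K\ge d$ is a power of $2$, and $\lfloor\log_b(K/d)\rfloor\le2\sigma^{1/4}m$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the branching numbers.}
Put $m_0=m$, and as long as $m_{l-1}>\sigma^{-1/2}$ put $m_l=\lceil\sigma^{1/4}m_{l-1}\rceil$. Let $m_L$ be the last term, possibly with $L=0$. Then
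\[
\sigma m_L\le\sqrt\sigma,\qquad\sigma^{-1/4}\le m_l\le2\sigma^{1/4}m_{l-1}\quad(1\le l\le L).
\]
Since $m\le Cb^{1/\kappa}$, we have $L\le C$. Put $T_l=2^{m_l}$ and $T=T_1\cdots T_L$.

Define $\phi$ on $\{0,\dots,m\}$ by $\phi(0)=0$ and the following increments:

\smallskip
$\bullet$ $\delta'$ on the first $\lfloor m/4\rfloor$ levels;

$\bullet$ $\delta$ on the first $\lfloor m_l/4\rfloor$ of the last $m_l$ levels, for each $1\le l\le L$;

$\bullet$ $-\delta$ on all other levels.
\smallskip

\noindent The number $\delta'$ is determined by the condition $b^{\phi(m)}=\varepsilon^{-q}T^{1-\beta}$. There are $o(m)$ levels of the second kind, $\log_bT=o(m)$, and we may assume $\varepsilon^{-q}\le b^\delta$. It follows that $2\delta\le\delta'\le4\delta$. If $t>m/4$, at most a third of the last $m-t$ levels have positive increment, so
\begin{equation}\label{thin}
\phi(t)\ge\phi(m)+\delta(m-t)/3\qquad(t>m/4).
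\end{equation}
Let $n_0=1$, and let $n_t$ be a power of $2$ between $b^{\beta t+\phi(t)}$ and $4b^{\beta t+\phi(t)}$. The numbers $N_t=n_t/n_{t-1}$ satisfy (\ref{range}), and we use them to build the tree.

Apply Theorem \ref{tree} at a node of depth $j=m-m_l$, where $0\le l\le L$. Write $z=z'+z''$, where $z'$ collects the terms with $t\le m_l/4$. For these terms $N_{j+1}\cdots N_{j+t}\ge b^{(\beta+\delta)t}/4$, and $\beta+\delta>\gamma_0$. For the others the product is at least $b^{(\beta-5\delta)t}$, and $\beta-5\delta>1$. Summing two geometric series gives
\begin{equation}\label{split}
\|z'\|_{\gamma_0}\le(1+b^{-c})e^{\sigma m_l},\qquad\|z''\|_1\le b^{-cm_l}.
\end{equation}

\medskip\noindent\textbf{Step 2: merging leaves.}
Put $m_{L+1}=0$. Let $U_l$ be the set of strings of symbols at levels $m-m_l+1,\dots,m-m_{l+1}$. Its size is a power of $2$ and is at least $b^{m_l/2}$. We define sets
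\[
\Omega_l=J_l\times U_l\times\cdots\times U_L,
\]
starting with a one-point set $J_0$, so that $\Omega_0$ is the set of leaves. For $l\ge1$, identify $J_{l-1}\times U_{l-1}$ with $H_l\times J_l$, where $J_l$ is a field of characteristic $2$ and $H_l\subset J_l$ has size $T_l$. This is possible because $|U_{l-1}|\ge T_l^2$.

We have $\log_2|J_l|\le C\ln n\le T_l$, and $T_l^4$ divides $|U_l|$. So Lemma \ref{sample} supplies a map $\xi_l:U_l\to J_l$. Define $\pi_l:\Omega_{l-1}\to\Omega_l$ by
\[
\pi_l(i,j,u_l,\dots,u_L)=(j+i\xi_l(u_l),u_l,\dots,u_L).
\]
This map is $T_l$-to-one and keeps the last $m_l$ symbols. Let $\Av_l$ denote averaging over its fibres, and let $\Av=\Av_L\cdots\Av_1$. These operators preserve means and are contractions in every $L_\alpha$.

For $\omega\in\Omega:=\Omega_L$, let $A_\omega x$ be the concatenation of the vectors $(b^m/T)^{1/2}\Pi_vx$ over the $T$ leaves $v$ sent to $\omega$. Then $K=dd'T$ and $|\Omega|=n_m/T$. The assertions about $K$ and $|\Omega|$ follow, since $T\le4^{m_1}$ if $L\ge1$ and $T=1$ otherwise. For a unit vector $x$,
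\[
|A_\omega x|^2=(\Av g)(\omega),\qquad\text{where }g(v)=b^m\mu(v).
\]
Apply Theorem \ref{tree} at the root and put $g_t=\sum_{u\in E_t}z_u$. Then
\[
g=f+\sum_{t>m/4}g_t,\qquad f=\sum_{t\le m/4}g_t .
\]

\medskip\noindent\textbf{Step 3: the function $\Av f$ is almost constant.}
Put $f_l=\Av_l\cdots\Av_1f$ and $\gamma_l=\gamma_0-l\delta/(4L+4)$, so that $\gamma_l>\gamma$. We show by induction that
\begin{equation}\label{ind}
\|f_l\|_{\gamma_l}\le(1+b^{-c})e^{\sigma m_l}.
\end{equation}
For $l=0$ this is (\ref{split}). Let $l\ge1$. The inductive hypothesis and $\sigma m_{l-1}\le\sigma^{3/4}m_l$ show that both $f_{l-1}$ and $f_l$ have $L_{\gamma_{l-1}}$ norm at most $T_l^{o(1)}$.

The maps $\pi_1,\dots,\pi_{l-1}$ neither read nor change the last $m_l$ symbols. Hence, for each $\iota\in H_l\times J_l$, the function $(\Av_{l-1}\cdots\Av_1g)(\iota,\cdot)$ is an average of functions $g(a,\cdot)$ over nodes $a$ of depth $m-m_l$. The conditions (\ref{split}) are convex, so
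\[
f_{l-1}(\iota,\cdot)\le X(\iota)\big(z'(\iota,\cdot)+z''(\iota,\cdot)\big),
\]
where $X\ge0$, $\E X=1$, and $z'(\iota,\cdot)$ and $z''(\iota,\cdot)$ are non-negative and satisfy (\ref{split}) for every $\iota$.

Let $X'=X1_{\{X\le\sqrt{T_l}\}}$ and $B=\{\Av_lX'>1+T_l^{-1/8}\}$. Since $\E X'\le1$ and $\|X'\|_2^2\le\sqrt{T_l}$, Lemma \ref{sample} gives $\mathbb P(B)\le2T_l^{-1/4}$. Now
\[
f_l\le1_{B^c}\Av_l(X'z')+w,
\]
where
\[
w=\min\Big\{f_l,\ 1_Bf_l+\Av_l\big(Xz''+f_{l-1}1_{\{X>\sqrt{T_l}\}}\big)\Big\}.
\]
The sets $B$ and $\{X>\sqrt{T_l}\}$ have measure at most $T_l^{-c}$, and $\E Xz''\le b^{-cm_l}\le1/T_l$. By H\"older's inequality, $\|w\|_1\le T_l^{-c}$. Also $\|w\|_{\gamma_{l-1}}\le T_l^{o(1)}$. Since $\gamma_{l-1}-\gamma_l\ge c$, interpolation gives $\|w\|_{\gamma_l}\le T_l^{-c}\le1/b$.

For the main term, H\"older's inequality on each fibre gives
\[
\big(\Av_l(X'z')\big)^{\gamma_0}\le(\Av_lX')^{\gamma_0-1}\,\Av_l\big(X'(z')^{\gamma_0}\big).
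\]
Integrating over $B^c$, we get
\[
\|1_{B^c}\Av_l(X'z')\|_{\gamma_0}\le(1+T_l^{-1/8})\max_\iota\|z'(\iota,\cdot)\|_{\gamma_0}.
\]
Together with (\ref{split}), this proves (\ref{ind}).

Taking $l=L$ gives $\|\Av f\|_\gamma\le1+b^{-c}$, and (\ref{split}) gives $1-b^{-c}\le\E\Av f\le1$. The function $u^\gamma-1-\gamma(u-1)$ is non-negative on $[0,\infty)$ and is at least $c(1-u)^2$ on $[0,1]$. It follows that
\[
\|\Av f-1\|_1\le2\,\E(1-\Av f)_+\le b^{-c},\qquad\|\Av f-1\|_\gamma\le3.
\]
So the functions $|\Av f-1|$ have cost at most $b^{-c}$. This is at most $\varepsilon$ if the constant in the statement is small enough.

\medskip\noindent\textbf{Step 4: the other terms are diluted.}
Let $t>m/4$, $\ell=m-t$ and $u\in E_t$. The leaves below $u$ are distinguished by their last $\ell$ symbols. So the composition of those $\pi_l$ with $m_l\ge\ell$ is injective on the support of $z_u$. If $T'$ is the product of the corresponding $T_l$, averaging over this composition multiplies $\|z_u\|_\gamma$ by exactly $(T')^{1/\gamma-1}$. The remaining averages are contractions, and $T/T'\le4^\ell$. Summing (\ref{zu}) over $u\in E_t$ gives
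\[
\|\Av g_t\|_1\le a_t:=Cb^tn_t^{-1},\qquad\|\Av g_t\|_\gamma\le a_t':=C8^\ell T^{1/\gamma-1}b^tn_t^{-1/\gamma}.
\]
These bounds do not depend on $x$. By (\ref{thin}) and the choice of $\phi(m)$,
\[
a_t^{1-\vartheta}(a_t')^\vartheta\le C8^\ell\big(T^{1-\beta}b^{\beta t}/n_t\big)^{1/\beta}\le C8^\ell\,\varepsilon^2\,b^{-\delta\ell/(3\beta)}.
\]
The square roots of these numbers sum to at most $C\varepsilon$. Since $|\Av g-1|\le|\Av f-1|+\sum_{t>m/4}\Av g_t$, the defect is at most $C\varepsilon$.

Finally, the tree has at most $n^C$ nodes, and each $\Pi_v$ is a product of at most $m$ rational matrices whose entries have $b^C$ bits. So the construction takes polynomial time.
\end{proof}

\section{The main theorem and its proof}

\begin{theorem}\label{main}
For every $q>2$ there are $c,C>0$ and a deterministic algorithm with the following property. Given $n$, $(\ln n)^{-c}\le\varepsilon\le1/2$ and $k\le c\varepsilon^Cn^{2/q}$, it produces in time $O(n^C)$ a rational $n\times k$ matrix $A$ for which there is a non-zero $z\in\R^n$ such that
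\[
\min_\Sigma\|\Sigma Ax-z\|_{q,1}\le\varepsilon\|z\|_1\qquad\text{for all }x\in S^{k-1}.
\]
The minimum is over all signed permutations $\Sigma$ of the coordinates.
\end{theorem}

\begin{proof}
It is enough to obtain the error $C\varepsilon\|z\|_1$, since $\varepsilon$ can then be divided by a constant. The conclusion is homogeneous, so a common scalar factor in $A$ is irrelevant.

Starting from a power of $2$ not exceeding $n$, apply Theorem \ref{round} repeatedly until the dimension is less than $db^{20}$. Each round multiplies $m$ by at most $2\sigma^{1/4}$. Since $m\le Cb^{1/\kappa}$ at the start, the number of rounds is at most a constant $R_0$. We may assume $\varepsilon^{-q(R_0+1)}\le\sqrt b$. As the starting dimension, choose a power of $2$ with
\[
\tfrac14c_1\varepsilon^{2(R_0+1)}n^{2/q}\le k_0\le c_1\varepsilon^{2(R_0+1)}n^{2/q},
\]
where $c_1$ is a small constant. It suffices to treat $k=k_0$, since columns can be deleted.

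Compose the families from the successive rounds. If two families have defects $R$ and $R'$, their composition has defect at most $R+(1+R)R'$. This follows from Lemma \ref{cost} and the inequality
\[
|gg'-1|\le|g-1|+(1+|g-1|)\,|g'-1|.
\]
We obtain maps $A_\omega:\R^{k_0}\to\R^K$, $\omega\in\Omega$, with defect at most $C\varepsilon$, where
\[
d\le K<db^{20},\qquad(k_0/K)^\beta\le|\Omega|\le(4\varepsilon^{-q})^{R_0}(k_0/K)^\beta .
\]
Put $N=\lfloor n/|\Omega|\rfloor$. If $c_1$ is small enough, then
\[
\varepsilon^{-q}K^\beta\le N\le bK^\beta .
\]
So $NK$ is at most a power of $b$ whose exponent does not depend on $\kappa$, and Lemma \ref{last} provides $Z$ and $\zeta$ within the time allowed.

Let $A$ consist of the blocks $ZA_\omega$, followed by $n-N|\Omega|\le n/2$ zero rows. Let $z$ consist of $|\Omega|$ copies of $\zeta$, followed by zeros. Then $\|z\|_1\ge1/4$.

Fix a unit vector $x$ and put $g(\omega)=|A_\omega x|^2$. After a signed permutation within each block, the block $ZA_\omega x$ becomes $\sqrt{g(\omega)}\,(\zeta+w_\omega)$, where $|w_\omega|\le C\sqrt K$. Its difference from $\zeta$ is
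\[
\big(\sqrt{g(\omega)}-1\big)\zeta+\sqrt{g(\omega)}\,w_\omega .
\]
The square of the first term is at most $|g(\omega)-1|\zeta^2$. The function $\zeta^2$ has cost at most $C$, so by Lemma \ref{cost}(ii) this product has cost at most $C\varepsilon$.

For the second term, $\|w_\omega^2\|_\alpha\le CKN^{-1/\alpha}$ for every $\alpha\ge1$. So the functions $w_\omega^2$ have cost at most $C(KN^{-1/\beta})^{1/2}\le C\varepsilon$. The functions $g\le1+|g-1|$ have cost at most $C$. Hence $g(\omega)w_\omega^2$ has cost at most $C\varepsilon$.

By Lemma \ref{cost}(iii), both terms have $L_{q,1}$ norm at most $C\varepsilon$ on $\Omega\times\{1,\dots,N\}$. Appending zeros does not increase this normalized norm.
\end{proof}

\section{General symmetric norms}\label{general}

A norm on $\R^n$ is \emph{symmetric} if it is invariant under signed permutations of the coordinates. Write $\mathbf 1_S$ for the indicator vector of $S$ and $\mathbf 1$ for the vector of ones.

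\begin{theorem}\label{sym}
Let $q,n,\varepsilon,k,A$ and $z$ be as in Theorem \ref{main}. Every symmetric norm that satisfies
\begin{equation}\label{fund}
\|\mathbf 1_S\|\le\Gamma\,(|S|/n)^{1/q}\,\|\mathbf 1\|\qquad(S\subset\{1,\dots,n\})
\end{equation}
also satisfies, for all $x\in\R^k$,
\[
(1-\Gamma\varepsilon)\|z\|\,|x|\le\|Ax\|\le(1+\Gamma\varepsilon)\|z\|\,|x|.
\]
\end{theorem}

\begin{proof}
Write $(|y_i|)_1^n=\int_0^\infty\mathbf 1_{\{i:|y_i|>u\}}\,du$. The triangle inequality and (\ref{fund}) give
\begin{equation}\label{dom}
\|y\|\le\Gamma\,\|\mathbf 1\|\,\|y\|_{q,1}.
\end{equation}
Averaging $(|z_i|)_1^n$ over all permutations gives $\|z\|\ge\|\mathbf 1\|\,\|z\|_1$. So for a unit vector $x$ and a suitable $\Sigma$,
\[
\big|\|Ax\|-\|z\|\big|\le\|\Sigma Ax-z\|\le\Gamma\varepsilon\|z\|.
\]
The general case follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{corq} and \ref{corL}]
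We have $s^{1-r}\le\sum_{i\le s}i^{-r}\le s^{1-r}/(1-r)$. So a norm $|\cdot|_{r,p}$ of index at most $q$ satisfies (\ref{fund}) with $\Gamma=(1-r)^{-1/p}\le q$. Apply Theorem \ref{sym} with $\varepsilon/q$ in place of $\varepsilon$. The case $r=0$, $p=q$ is $\ell_q^n$.

For optimality we follow \cite{BDGJN}. Suppose the index is $q$ and $|x|\le|Ax|_{r,p}\le3|x|$ for all $x\in\R^k$. Since $|y|_{r,p}\ge\max|y_i|$, each row of $A$ has length at most $3$. If $X$ is standard Gaussian in $\R^k$, then (\ref{dom}) gives
\[
c\sqrt k\le\E|AX|_{r,p}\le Cn^{1/q}\,\E\|AX\|_{q,1}\le Cn^{1/q}\,\E\|AX\|_{2q}\le Cn^{1/q}.
\]
Thus $k\le Cn^{2/q}$.
\end{proof}

The explicit embedding remains weaker than the random one in three respects.

\medskip
\noindent$\bullet$ The dependence on $\varepsilon$ is polynomial, but the exponent is larger than the exponent $2/p$ of \cite{Fr}, and we need $\varepsilon\ge(\ln n)^{-c}$.

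\noindent$\bullet$ The constants and the degree of the running time depend on $q$ and deteriorate as $q\to2$. We do not obtain proportional dimension in $\ell_1^n$.

\noindent$\bullet$ For a general symmetric norm, the dimension is governed by an exponent $q$ for which (\ref{fund}) holds, and it can be smaller than the dimension in Theorem \ref{milman}.

\end{document}
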